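# A Sharp Smoothness Threshold for Recovering Anatomical Boundaries from Blurred MRI and Emission Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the boundary of a two-level, star-shaped object in dimension $d\ge2$ can be estimated from Gaussian-blurred data with an error that is a power of the noise level. The radius function is drawn from a Gaussian model whose harmonics of degree $l$ have amplitude $\exp(-al^{1/s})$, with $s>1$. It is assumed to be bounded away from zero and to lie in a known Gevrey ball. If $s<d/(d-1)$, a least squares estimator attains a power rate in the uniform norm at almost every boundary, from either magnetic resonance or emission tomography data. The guaranteed exponent does not depend on the scanner resolution, while the constant depends on the boundary. If $s\ge d/(d-1)$, no estimator attains a power rate on a set of boundaries of positive probability, even with both modalities. The critical index is thus $2$ for slices and $3/2$ for volumes. The minimax risk does not detect this transition: it decays more slowly than any power for every $s>1$.

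**Keywords:** Boundary estimation, super-resolution, Gaussian deconvolution, Hölder stability, Gevrey classes, shape from moments, emission tomography.

## I. Introduction

How accurately can a scanner of fixed resolution locate the boundary of an organ? The question underlies the use of magnetic resonance imaging (MRI) as side information in emission computed tomography (ECT). Hero, Piramuthu, Fessler and Titus [1] studied it for a two-level star-shaped object under Gaussian blur. They fixed the number of spline coefficients, computed the Cramér-Rao bound, and found that disks are easiest in the high resolution limit. They left open the description of the hardest shapes and the extension to three dimensions.

A given scanner presents the opposite limit. Its resolution is fixed, longer scans reduce the noise, and the boundary has infinitely many coefficients. Known results then fall into two groups.

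For nonparametric classes, power rates are available when the transfer function decays polynomially [2]. Under Gaussian blur the rates for manifolds [3] and convex supports [4] are logarithmic. The moment stability estimates of [5] are likewise only powers of the number of moments.

For shapes with a finite description much more is possible. Finitely many measurements determine algebraic and related boundaries [6]–[8], and Putinar [9] proved Hölder stability at sets defined by one polynomial inequality. This is the closest earlier result known to us. It requires an exact polynomial equation for the boundary.

We show that power rates extend to boundaries that are not even analytic, and we find exactly where they stop. A count suggests the answer. At noise level $e^{-L}$ the data determine about $(L/\ln L)^d$ moments. A boundary of Gevrey index $s$ needs about $L^{s(d-1)}$ coefficients to be described to accuracy $e^{-cL}$. There are enough moments precisely when $s<d/(d-1)$. The count fails for the worst boundaries, but we prove that it is right for almost every boundary.

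The same index occurs in pluripotential theory. Gevrey curves and manifolds below it are pluripolar, by work of Coman, Levenberg and Poletsky [10] and Eroshkin [11]. That property reflects the existence of polynomials that are very small on the boundary. It holds at every such boundary, including the unstable ones, so it cannot by itself give stability.

Three further elements are needed, each adapted from a known method.

1. Auxiliary polynomials in the manner of Siegel, chosen independently of a small patch of the boundary, localize the data to that patch.
2. A degeneration to monomials, as in polynomial interpolation [12], produces a function that is small on the patch but has a large normal derivative.
3. Differentiation with respect to the random coefficients shows that this derivative times any Gevrey function is nearly a polynomial. This is a quantitative relative of the argument of Ein and Lazarsfeld [13].

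Section II gives the models and Section III the results. Section IV states the approximation property behind them and derives stability from it. The remaining proofs are in the Appendix.

## II. Boundary Estimation from MRI and ECT

### A. Boundary Model

Fix $d\ge2$, $s>1$, $a>0$ and $M\ge2$. Put $\nu=d-1$ and $w(l)=al^{1/s}$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. A radius function $r>0$ defines
$$\Omega_r=\{\rho\omega:\ \omega\in\mathbb S,\ 0\le\rho<r(\omega)\},\qquad Z(\omega)=r(\omega)\omega,\qquad \Gamma=Z(\mathbb S).$$

Write $v\in G(B,C)$ if $|\partial^\alpha v|\le BC^{|\alpha|}\alpha!^s$ for all $\alpha$. Functions on $\mathbb S$ are differentiated through their extension of homogeneity zero. The boundary class is the Gevrey ball
$$\mathcal K=\{r\in G(M,M):\ r\ge1/M\}.$$

Let $\Pi$ be the law of
$$r=r_0+\sum_{l\ge0}e^{-w(l)}\sum_i\xi_{li}Y_{li}.\tag{1}$$
Here the $Y_{li}$ are real orthonormal spherical harmonics and the $\xi_{li}$ are independent standard normal variables. For $d=2$ this is a random Fourier series.

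The Cameron-Martin norm is $\|v\|_{\mathcal H}^2=\sum_le^{2w(l)}\|v_l\|_2^2$, where $v_l$ is the component of degree $l$. The template $r_0$ is any real function with $\|r_0\|_{\mathcal H}<\infty$. We assume $\Pi(\mathcal K)>0$. Almost every positive sample of (1) lies in $\mathcal K$ once $M$ is large enough.

### B. Measurement Models

The field of view $\mathcal S$ is the centered ball of radius $2M$. An *admissible image* is
$$u=c_01_{\mathcal S}+c_11_{\Omega_r},\qquad r\in\mathcal K,\quad c_0,\ c_0+c_1\in[1/M,M],\quad |c_1|\ge1/M.$$
The levels are unknown. The images $u_{\rm M}$ and $u_{\rm E}$ of the two modalities share the boundary $r$. Let $H_\sigma$ be the $N(0,\sigma^2I)$ density. The widths $\sigma_{\rm M},\sigma_{\rm E}>0$ are fixed and known.

- The MRI scanner records $H_{\sigma_{\rm M}}*u_{\rm M}$ on $\mathbb R^d$ in white noise of level $\sigma_n$.
- The emissions form a Poisson process of intensity $Tu_{\rm E}$. Each is displaced by an independent vector of density $H_{\sigma_{\rm E}}$. The ECT scanner records an independent uniform direction $\vartheta$ and the projection $y$ of the displaced point on $\vartheta^\perp$.

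Either modality may be absent ($\sigma_n=\infty$ or $T=0$). Set
$$\epsilon=\min(\sigma_n,T^{-1/2}),\qquad \Lambda=\ln(1/\epsilon).$$

### C. The Estimator

Fix any $b>0$ and let $K_b$ be the ideal low-pass filter on $\{|\zeta|\le b\}$. Define
$$\|v\|_b^2=\int|K_b*v|^2(1+|x|)^{-2d}dx.$$
This is a norm on bounded functions supported in $\mathcal S$, and $\|v\|_b\le C\|v\|_1$.

Use the modality with the smaller noise level, and call its image $u$. For MRI, let $\tilde Y$ be the data filtered by $e^{\sigma_{\rm M}^2|\zeta|^2/2}1_{|\zeta|\le b}$. For ECT, let $\tilde Y$ be the filtered back projection
$$\tilde Y(x)=\frac{C_d}{T}\sum_i\int_{\zeta\perp\vartheta_i,\ |\zeta|\le b}e^{\mathrm i\zeta\cdot(x-y_i)+\sigma_{\rm E}^2|\zeta|^2/2}|\zeta|\,d\zeta ,$$
with $C_d$ the constant in the Fourier slice inversion formula. Its summands are bounded. In both cases
$$\mathbb E\tilde Y(x)=K_b*u(x),\qquad \operatorname{var}\tilde Y(x)\le C\epsilon^2.\tag{2}$$
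The estimate $\hat u$, with boundary $\hat r$, minimizes $\int|K_b*u'-\tilde Y|^2(1+|x|)^{-2d}dx$ over the compact set of admissible images $u'$.

## III. The Threshold

### A. Below the Critical Index

**Theorem 1.** Let $1<s<d/(d-1)$. There is $\gamma=\gamma(d,s,a,M)\in(0,1]$ with the following property. For $\Pi$-almost every $r\in\mathcal K$ and every $b>0$, there is $C=C(r,b)$ such that
$$\|r-r'\|_\infty\le C\|u-u'\|_b^\gamma\tag{3}$$
for every admissible $u$ with boundary $r$ and every admissible $u'$ with any boundary $r'\in\mathcal K$.

**Corollary 1.** Let $1<s<d/(d-1)$. For $\Pi$-almost every $r\in\mathcal K$,
$$\mathbb E_r\|\hat r-r\|_\infty=O(\epsilon^\gamma).$$
The two levels and the uptake $\int_{\Omega_r}u$ of the modality used are estimated at the same rate.

Indeed, (2) and the definition of $\hat u$ give $\mathbb E\|\hat u-u\|_b^2=O(\epsilon^2)$, so (3) and Jensen's inequality give the first claim. The second follows because $1_{\mathcal S}$ and $1_{\Omega_r}$ are linearly independent and
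$$\|(\hat c_0-c_0)1_{\mathcal S}+(\hat c_1-c_1)1_{\Omega_r}\|_b\le\|\hat u-u\|_b+C\|\hat r-r\|_\infty .$$

### B. Lower Bounds

The next two results allow any estimator $\tilde r$ that uses both modalities and knows the levels. They are proved in Appendix G.

**Theorem 2.** Let $s\ge d/(d-1)$ and draw $r$ from $\Pi(\cdot\mid\mathcal K)$. For every $\gamma>0$,
$$\sup_{\tilde r}\ \mathbb P\big(\|\tilde r-r\|_{L^1(\mathbb S)}\le\epsilon^\gamma\big)\to0\qquad(\epsilon\to0).$$
In particular, no estimator has risk $O(\epsilon^\gamma)$ on a subset of $\mathcal K$ of positive $\Pi$-measure.

**Theorem 3.** For every $s>1$ there is $C$ such that, for small $\epsilon$,
$$\inf_{\tilde r}\sup_{r\in\mathcal K}\mathbb E_r\|\tilde r-r\|_\infty\ge\exp\{-C(\Lambda/\ln\Lambda)^{1/s}\}.$$

### C. Comments

1. In (3) only the true boundary has to be typical. The competitor is any member of $\mathcal K$.
2. Any neighborhood of the zero frequency suffices. The bandwidth and the blur widths enter the upper bounds only through constants. Thus ECT attains a power rate below the threshold without side information.
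3. The shapes that prove Theorem 3 are fine ripples on a disk or ball. At fixed resolution, the shape that is easiest in the analysis of [1] is a limit of shapes that are hard to tell apart.

## IV. Polynomial Multipliers on a Random Boundary

In this section and in Appendices A–F, $1<s<d/(d-1)$ and $L$ is a large integer. Put
$$N=L^s,\qquad h=L^{1-s}.$$
Constants $c,C>0$ do not depend on $L$, $b$ or $r$. A polynomial on $\mathbb R^d$, with complex coefficients, has *size* $CL$ if its degree is at most $CL/\ln L$ and the moduli of its coefficients sum to at most $e^{CL}$.

The data compare two boundaries through polynomials of this size.

**Proposition 1.** For every $C_0$ there is $A$, independent of $b$, such that the following holds for all large $L$. If $u,u'$ are admissible, with boundary surfaces $\Gamma,\Gamma'$, and $\|u-u'\|_b\le e^{-AL}$, then every polynomial $P$ of size $C_0L$ satisfies
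$$\sup_{\Gamma'}|P|\le L^C\sup_\Gamma|P|+2e^{-L}.$$

On a typical boundary these polynomials reproduce all Gevrey functions, up to a common factor.

**Proposition 2.** For every $M'$ there are $c\in(0,1)$ and $C$ with the following property. For $\Pi$-almost every $r\in\mathcal K$, all large $L$ and every $\omega_0\in\mathbb S$, there is a function $\Psi$ on $\mathbb S$ such that:

(a) for every $v\in G(M',M')$, some polynomial $P_v$ of size $CL$ satisfies $|P_v\circ Z-\Psi v|\le e^{-cL}$ on $\mathbb S$;

(b) $|\Psi|\ge e^{-cL/2}$ on a set of measure at least $h^\nu/C$ within distance $Ch$ of $\omega_0$.

The propositions are proved in Appendices B and F.

*Proof of Theorem 1.* Suppose $\|u-u'\|_b\le e^{-AL}$ with $A$ large. Let $\phi$ be a fixed Gevrey cutoff that vanishes near $0$ and equals $1$ on $[1/M,\infty)$. Put
$$F(x)=\phi(|x|)\big(r'(x/|x|)-|x|\big).$$
Then $F=0$ on $\Gamma'$ and $v:=F\circ Z=r'-r$. For $x'\in\Gamma'$,
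$$F(x)=\sum_i(x_i-x_i')F_i(x),\qquad F_i(x)=\int_0^1\partial_iF(x'+t(x-x'))\,dt.$$
The functions $v$ and $v_i=F_i\circ Z$ lie in a class $G(M',M')$ that does not depend on $r$, $r'$ or $x'$.

Fix $\omega_0$ and apply Proposition 2. The polynomial
$$P_v-\sum_i(x_i-x'_i)P_{v_i}$$
is $O(e^{-cL})$ on $\Gamma$. By Proposition 1 it is at most $e^{-cL+o(L)}$ at $x'$, where it equals $P_v(x')$. Since $x'$ was arbitrary, $P_v$ obeys this bound on all of $\Gamma'$.

Apply Proposition 1 again with the two surfaces exchanged. It gives $|\Psi v|\le e^{-cL+o(L)}$ on $\mathbb S$. By (b), $|v|\le e^{-cL/3}$ on a fixed fraction $\kappa$ of a coordinate cube of side $O(h)$ around $\omega_0$.

On that cube, the Taylor polynomial of $v$ of degree $D=\lfloor c'L\rfloor$ has error at most $C(Cc'^{\,s-1})^D$. The Remez inequality (F3) of Appendix A gives
$$|v(\omega_0)|\le C(4\nu/\kappa)^D\big(e^{-cL/3}+(Cc'^{\,s-1})^D\big)\le e^{-c''L},$$
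provided $c'$ is small enough.

Thus $\|u-u'\|_b\le e^{-AL}$ implies $\|r-r'\|_\infty\le e^{-c''L}$ for all $L\ge L_0(r,b)$. This is (3) with $\gamma=\min(1,c''/A)$. $\square$

## V. Conclusion and Future Work

For the model (1) with $s>1$, typical star-shaped boundaries can be recovered from Gaussian-blurred data at a power rate if and only if $s<d/(d-1)$. Below this index the typical error is far smaller than the minimax error.

We have not identified the best exponent $\gamma$, nor the exact typical rate above the threshold. The estimator solves a nonconvex problem, and the results give no useful constants at clinical noise levels. Star shape supplies a positivity property in Proposition 1, so other geometries would need a substitute for it.

## Appendix

### A. Preliminaries

By the Cameron-Martin theorem, the template does not affect null sets. In Appendices A–F we therefore take $r_0=1$, which makes $\Pi$ rotation invariant.

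Put $\delta=\exp(-\ln^2L)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/L$. Near the north pole we use coordinates $\theta\in\mathbb R^\nu$ with $\omega_i=\sin\theta_i$.

We use four known facts.

**(F1)** Gevrey bounds are preserved, with new constants, by products and compositions [14]. In particular, if $r\in\mathcal K$ and a polynomial $P$ is bounded by $B$ on a sufficiently large fixed complex ball, then $P\circ Z\in G(CB,C)$.

**(F2)** For any index $s>1$, if $v\in G(B,R)$ on $\mathbb S$ and $R\ge1$, then $\|v_l\|_2\le CB\exp(-c(l/R)^{1/s})$. This follows by applying powers of the spherical Laplacian. Conversely, such decay implies Gevrey bounds [15].

**(F3)** If a set $E$ fills a fraction $\kappa$ of a convex body in $\mathbb R^n$, then a polynomial of degree $D$ is bounded on the body by $g(\kappa)^D$ times its supremum on $E$. Here $g(\kappa)\le4n/\kappa$, and $g(\kappa)\to1$ as $\kappa\to1$ [16].

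**(F4)** A nonzero polynomial $F\ge0$ of degree at most $D$ in Gaussian variables satisfies $\mathbb P(F\le t\,\mathbb EF)\le CDt^{1/D}$ [17]. The constant does not depend on the number of variables, so the bound extends to continuous polynomial functionals of (1).

Call a function *tame* if it lies in $G(e^{O(L)},O(1))$. Examples are $P\circ Z$ for $P$ of size $O(L)$, and bounded spherical polynomials of degree at most $N$.

**Lemma 1.** Let $v$ be tame on the cap $B(\omega,h)$.

(a) $|v(\omega)|\le L^C\|v\|_{L^2(B(\omega,h))}+e^{-L}$.

(b) If $|v(\omega)|\ge1$ and $c>0$, then $|v|\ge e^{-cL}$ on a subset of the cap of measure at least $c'h^\nu$.

(c) Suppose a linear map takes the unit ball of a normed space to uniformly tame functions on a cube of side $\ell\ge h$. Then, on a subspace of codimension $O((\ell N)^\nu)$, its norm into $L^\infty$ is at most $e^{-2L}$.

*Proof.* On a cube of side $c_1h$, the Taylor remainder of order $D$ is at most $e^{O(L)}(Cc_1hD^{s-1})^D$. Choose $D=O(L)$ large and then $c_1$ small. The remainder is then below any prescribed $e^{-AL}$.

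Part (a) follows from Markov's inequality for the Taylor polynomial, and (b) from (F3) with $\kappa$ near $1$. For (c), cover the cube by cubes of side $c_1h$ and require each Taylor polynomial to vanish. $\square$

**Lemma 2.** Let $0<\tau<s-1$, $\eta>0$ and $\ell\asymp hL^\tau$. There is a function $\beta$, supported in the polar cap of radius $\ell$ and equal to $1$ on the cap of radius $\ell/2$, such that for integers $0\le\lambda\le L^C$,
$$\|\beta e^{\mathrm i\lambda\theta_j}\|_{\mathcal H}\le\exp\big(w(\lambda)+L^{1-\tau/(s-1)+\eta}\big).$$

*Proof.* Rescale a fixed cutoff of Gevrey index $s'\in(1,s)$. By (F2), the components of degree $l$ of $\beta$ and $\beta\cos\theta_j$ have norm at most $C\exp(-c(l\ell)^{1/s'})$.

The Chebyshev identities give $e^{\mathrm i\lambda\theta_j}=P_1(\omega_j)+\cos\theta_j\,P_2(\omega_j)$, where $P_1,P_2$ have degree at most $\lambda$ and modulus at most $1+\lambda$ on $[-1,1]$. Since $w$ is subadditive, the norm in question is at most
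$$C(1+\lambda)e^{w(\lambda)}\sum_l e^{w(l)-c(l\ell)^{1/s'}}\le(1+\lambda)\exp\big(w(\lambda)+C\ell^{-1/(s-s')}\big).$$
Take $s'$ close to $1$. $\square$

### B. Proof of Proposition 1

We pass to the boundary by the divergence theorem, as in [6]. Let $D=\lceil C_0L/\ln L\rceil$ and
$$W(x)=\prod_{i=1}^d\operatorname{sinc}\Big(\frac{bx_i}{3dD}\Big)^{3D},\qquad V=|P|^2(4M^2-|x|^2)W,\qquad \Phi=\operatorname{div}(xV).$$
The spectrum of $\Phi$ lies in $\{|\zeta|\le b\}$.

For $L$ large, depending on $b$, we have $1/2\le W\le1$ on $\mathcal S$. The decay of the sinc factors gives
$$\|(1+|x|)^d\Phi\|_2\le e^{2C_0L}D^{4dD}\le e^{CL}.$$
Hence $|\int\Phi(u-u')|\le e^{CL}\|u-u'\|_b\le e^{-3L}$ for a suitable $A$.

Since $V$ vanishes on $\partial\mathcal S$,
$$\int\Phi u=c_1\int_{\mathbb S}V(Z(\omega))\,r(\omega)^d\,d\omega .$$
The last integrand is comparable to $|P\circ Z|^2$, and $1/M\le|c_1|\le M$. The same holds for $u'$. Therefore $\|P\circ Z'\|_2^2\le C\|P\circ Z\|_2^2+Ce^{-3L}$. Lemma 1(a) finishes the proof. $\square$

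### C. Localization to a Patch

**Lemma 3.** Let $0<\tau<s-1$ and let $B$ be a deterministic cap of radius $\asymp hL^\tau$. W.o.p., if $r\in\mathcal K$, there is a polynomial $Q$ of size $o(L)$ such that:

- $|Q\circ Z|\le e^{-cL\ln L}$ outside $B$;
- $|Q\circ Z|\ge e^{-o(L)}$ on the concentric cap of half the radius, except on a set of measure $O(\sqrt\delta)$.

*Proof.* The assumption on $s$ says that $\nu(s-1)<1$. We can therefore choose a finite sequence $s-1=\tau_0>\dots>\tau_{i_0}=\tau$ and a small $\eta>0$ with
$$\frac{\tau_i}{s-1}>\nu\tau_{i-1}+(2\nu+2)\eta.\tag{4}$$
Let $B_0=\mathbb S\supset B_1\supset\dots\supset B_{i_0}=B$ be concentric caps of radii $\asymp hL^{\tau_i}$. We construct one factor $q$ for each shell $B_{i-1}\setminus B_i$.

Put $t=\lceil L^{1-\eta}\rceil$ and $k=\lceil L^{\tau_i/(s-1)-2\eta}\rceil$. Consider
$$q(x)=\sum_{j<k}A_j(x)|x|^{2j},$$
with each $A_j$ homogeneous of degree $t$. This space has dimension at least $ct^\nu k$.

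Require $q\circ Z$ to vanish to order $L$ at the points of an $hL^{-\eta}$-net of the shell. These are $O(L^{\nu(1+\tau_{i-1}+\eta)})$ linear conditions, so by (4) there is a nonzero solution. Choose one measurably as a function of the conditions, with $\max_j\sup_{\mathbb S}|A_j|=1$. It has size $o(L)$. If $r\in\mathcal K$, Taylor's formula and (F1) give
$$|q\circ Z|\le e^{o(L)}(CL^{-\eta})^L\quad\text{on the shell.}$$

Let $\beta$ be the cutoff of Lemma 2 for $B_i$, and put $R=\exp(L^{1-\tau_i/(s-1)+\eta})$. Decompose
$$r=r^\perp+\xi\beta/\|\beta\|_{\mathcal H},$$
with $\xi$ standard normal and independent of $r^\perp$. The conditions, and hence $q$, depend only on $r^\perp$. Condition on $r^\perp$.

By (F3), applied to cones in the unit ball, $\max_j|A_j(\omega)|\ge(c\delta)^t$ outside a set of measure $\delta$. Take such an $\omega$ in the half cap of $B_i$. Then $r(\omega)$ is conditionally Gaussian with standard deviation at least $1/R$. With probability at least $1-2k\delta$, it lies at distance at least $\delta/R$ from all roots of $\rho\mapsto\sum_jA_j(\omega)\rho^{2j}$.

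If also $1/M\le r(\omega)\le M$, factoring this polynomial gives
$$|q(Z(\omega))|\ge M^{-t}(c\delta)^t(c\delta/R)^{2k}\ge\exp(-CL^{1-\eta}\ln^2L).$$
By Fubini's theorem and Markov's inequality, the exceptional set has measure $O(\sqrt\delta)$ w.o.p. The product of the $i_0$ factors is the required $Q$. $\square$

### D. A Monomial in an Interpolation Determinant

Let $t\ge k\ge J$ be powers of two, and put
$$\Sigma=\{(\alpha,j)\in\mathbb N_0^\nu\times\mathbb N_0:\ |\alpha|/t+j/k<1\},\qquad n=|\Sigma|.$$
Then $t^\nu k/d!\le n\le t^\nu k$. Let $q$ run over the integers $q\ge0$ with $k_q:=k2^{-q}>J$.

**Lemma 4.** There are indices $i_q$, integers
$$1\le\mu_q\le2tk^{1/\nu}k_q^{-d/\nu},\qquad 0\le e_q\le nk_q,$$
and a set $\Sigma^*$ of $n$ pairs $(\alpha,j)$ with $j<J$, having the following property. Substitute $\rho=y+\sum_qz_qX_{i_q}^{\mu_q}$ in the monomials $X^\alpha\rho^j$ indexed by $\Sigma$. Form the matrix of their coefficients at the monomials $X^\alpha y^j$ indexed by $\Sigma^*$. In the determinant of this matrix, $\prod_qz_q^{e_q}$ has a nonzero integer coefficient.

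*Proof.* We substitute one term at a time, with $y_0=\rho$ and $y_q=y_{q+1}+z_qX_{i_q}^{\mu_q}$. We construct sets $\Sigma_q$ of $n$ elements, starting from $\Sigma_0=\Sigma$, such that
$$\Sigma_q\subset\Big\{\sum_i\alpha_i/t_i+j/k_q<1\Big\}.\tag{5}$$
Initially all $t_i=t$. The index $i=i_q$ cycles through $1,\dots,\nu$. At step $q$ we take $\mu=\mu_q=2t_i/k_q$ and then double $t_i$. Before the doubling, $t_i\le t(k/k_q)^{1/\nu}$, which gives the bound on $\mu_q$.

The substitution preserves each lattice line on which $\alpha_i+\mu j$ and the other components of $\alpha$ are fixed. Suppose $\Sigma_q$ meets such a line at heights $j_0<\dots<j_f$. Define $\Sigma_{q+1}$ by replacing these points with the points of the line at heights $0,\dots,f$.

Consider the exterior product of the corresponding $f+1$ monomials after substitution. Its highest power of $z_q$ has exponent $\sum_g(j_g-g)$ and occurs only with the heights $0,\dots,f$. The coefficient is $\det\binom{j_g}{g'}_{0\le g,g'\le f}$, a nonzero integer by Vandermonde's formula.

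Multiply over all lines. In $\bigwedge_{\Sigma_q}X^\alpha y_q^j$, the coefficient of the highest power $z_q^{e_q}$ is a nonzero integer multiple of $\bigwedge_{\Sigma_{q+1}}X^\alpha y_{q+1}^j$. Also $e_q\le nk_q$.

It remains to check (5) at the next step. On the line $\alpha_i+\mu j=\lambda$, put $\sigma=1-\sum_{i'\ne i}\alpha_{i'}/t_{i'}$. The old heights lie in
$$\big(k_q(\lambda/t_i-\sigma),\ k_q\lambda/(2t_i)\big].$$
Every new height $j$ is smaller than the length $k_q(\sigma-\lambda/(2t_i))$ of this interval. Inserting $\lambda=\alpha_i+\mu j$ gives $\alpha_i/(2t_i)+2j/k_q<\sigma$, as required. The last set constructed is $\Sigma^*$. $\square$

### E. A Function with a Large Normal Derivative

Fix $0<\tau<\min(s-1,1/(3\nu))$. Then fix $\eta>0$ so small that
$$\eta<\min(\tau,\ s-1-\tau),\qquad \nu\tau+(\nu+1)\eta<\tau/(s-1).\tag{6}$$
Let
$$m=\lceil L^{-\tau}/h\rceil,\qquad I=[-\pi/m,\pi/m]^\nu,\qquad X_i=e^{\mathrm im\theta_i}.$$
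Choose powers of two $t\asymp L^{1-\eta}$ and $k$ with
$$K_0\le t^\nu k\,(m/N)^\nu<2K_0 .$$
The constants $K_0$ and $J$ are fixed below, in that order. With $\Sigma$ and $n$ as in Appendix D,
$$n\asymp L^{\nu(1+\tau)},\qquad k\asymp L^{\nu(\tau+\eta)}=o(t),\qquad nk\ln^2L=o(L^d).\tag{7}$$

Let $\mathcal M$ be the span of the functions $X^\alpha\rho^j$, $(\alpha,j)\in\Sigma$, with the Euclidean norm of the coefficients. Write $p^{(j)}(\theta)=\partial_\rho^jp(\theta,r(\theta))$. For $0\le j\le J$ put $I_j=(2-j/J)I$, and let $\|\cdot\|_U$ denote the $L^2$ norm on $U$ for the measure $d\theta/|I|$.

If $r\in\mathcal K$ and $\|p\|\le1$, then $p^{(j)}\in G(e^{o(L)},C)$ for each fixed $j$, because $mt=o(N)$. The constant $C$ does not depend on $K_0$ or $J$.

**Lemma 5.** There are a constant $c_0>0$, a deterministic index $1\le j\le J$ and a deterministic cube $U\subset I_j$ of side $\asymp h$ such that the following holds w.o.p. If $r\in\mathcal K$, some $p\in\mathcal M$ satisfies
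$$e^{-2L}\|p\|^2+\|p^{(0)}\|_{I_{j-1}}^2\le1,\qquad \sup_U|p^{(1)}|\ge e^{c_0L}.$$

*Proof.* Consider the Hermitian forms
$$G_j(p)=e^{-2L}\|p\|^2+\sum_{i\le j}\|p^{(i)}\|^2_{I_i}.$$

*Step 1: $\det G_0$ is small.* Let $r\in\mathcal K$. All eigenvalues of $G_0$ are at most $e^{o(L)}$. By Lemma 1(c), all but $C(N/m)^\nu$ of them are at most $2e^{-2L}$. Fix $K_0$ so that the exceptions number at most $n/2$. Then
$$\ln\det G_0\le-nL+o(nL).\tag{8}$$

*Step 2: $\mathbb E\det G_J$ is large.* For a continuous complex function $f$ on $I$, let $\Delta(f)$ be the determinant with entries
$$\binom j{j'}\frac1{|I|}\int_IX^{\alpha-\alpha'}f^{\,j-j'}d\theta,\qquad(\alpha,j)\in\Sigma,\quad(\alpha',j')\in\Sigma^*.$$
Entries with $j'>j$ are zero. This is a polynomial in $f$ of degree at most $nk$. Bessel's inequality gives $\det G_J\ge|\Delta(r)|^2$.

The frequencies in Lemma 4 satisfy $m\mu_q\le CNk_q^{-d/\nu}$. Since $d/(\nu s)>1$,
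$$\sum_qe_q\,w(m\mu_q)\le CnL\sum_{k_q>J}k_q^{1-d/(\nu s)}\le nL/8$$
for a large enough constant $J$, which we now fix. By Lemma 4 and Cauchy's inequality, there are $z_q$ with $|z_q|=e^{-w(m\mu_q)}$ for which
$$|\Delta(f^*)|\ge e^{-nL/8},\qquad f^*=\beta\sum_qz_qX_{i_q}^{\mu_q}.$$
Here $\beta$ is a cutoff from Lemma 2 that equals $1$ on $I$. That lemma and (6) give
$$k\ln(2+\|f^*-1\|_{\mathcal H})=o(L).\tag{9}$$

Condition on the harmonics of $r$ of degree above $L^{C_1}$. For large $C_1$ their sum is bounded by $e^{-nL}$ with probability at least $1/2$. The corresponding tail of $f^*$ obeys the same bound. The Lipschitz constant of $\Delta$ on $\{\|f\|_\infty\le L\}$ is $e^{o(nL)}$.

On this event, $\Delta(r)$ is a polynomial $F$ in $n_1=L^{O(1)}$ standard normal variables. It satisfies $|F(\xi^*)|\ge\frac12e^{-nL/8}$ at a complex point with $|\xi^*|\le\|f^*-1\|_{\mathcal H}$.

By its recurrence, the orthonormal Hermite polynomial of degree $i$ is bounded by $(1+|z|)^i$. Expanding $F$ in products of these polynomials gives
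$$|F(\xi^*)|^2\le(n_1+1)^{nk}(1+|\xi^*|)^{2nk}\,\mathbb E|F|^2.$$
Together with (9), this yields
$$\ln\mathbb E\det G_J\ge-nL/2.\tag{10}$$

*Step 3: choice of the cube.* Partition each $I_j$ into $O(L^{\nu\tau})$ cubes $U$ of side between $h$ and $2h$. Put $G_{j,U}(p)=\|p^{(j)}\|_U^2$.

The determinants of the forms $G_j$ and $G_{j-1}+G_{j,U}$ are positive polynomials in $r$ of degree at most $2nk$. By (F4), Markov's inequality and (7), w.o.p. all these forms $G$ satisfy
$$\ln\det G=\ln\mathbb E\det G+o(L^d).\tag{11}$$

Since $\Pi(\mathcal K)>0$, some $r\in\mathcal K$ satisfies (11). For this $r$, (8) and (10) give $\ln(\det G_J/\det G_0)\ge nL/3$. The increment of $\ln\det$ caused by adding a nonnegative form decreases as the base form increases. Hence
$$\ln\frac{\det G_J}{\det G_0}\le\sum_{j=1}^J\sum_U\ln\frac{\det(G_{j-1}+G_{j,U})}{\det G_{j-1}}.$$
One term is therefore at least $cL^d$. Fix that pair $(j,U)$. By (11), the same term is at least $cL^d/2$ w.o.p.

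*Step 4: choice of the function.* Let $r\in\mathcal K$ belong to this event. By Lemma 1(c), all but $O(L^\nu)$ eigenvalues of $G_{j,U}$ relative to $G_{j-1}$ are at most $e^{-2L}$. Since $d=\nu+1$, the largest is at least $e^{c'L}$.

Take a corresponding eigenvector $p_1$ with $G_{j-1}(p_1)=1$. Then $p=k^{-J}\partial_\rho^{j-1}p_1$ has the stated properties. $\square$

### F. Proof of Proposition 2

Keep the notation of Appendix E. Define the injective map
$$\mathsf T:\mathcal M\to\mathcal M\oplus L^2(I_{j-1}),\qquad \mathsf Tp=(e^{-L}p,\ p^{(0)}).$$

**Lemma 6.** W.o.p., for every $p\in\mathcal M$ and every spherical polynomial $g$ of degree at most $\lambda\le N$, there is $q\in\mathcal M$ with
$$\|\mathsf Tq-(0,\ gp^{(1)})\|\le e^{w(\lambda)+o(L)}\|g\|_2\|\mathsf Tp\|.$$

*Proof.* Freeze all coefficients in (1) except $\xi=\xi_{li}$. Then
$$\partial_\xi\mathsf Tp=(0,\ e^{-w(l)}Y_{li}\,p^{(1)}).$$
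Let $W(\xi)$ be the exterior product of the images under $\mathsf T$ of a basis of $\mathcal M$. It is a nowhere vanishing vector-valued polynomial of degree at most $D=nk$.

In an orthonormal basis of the span of its coefficients, $W$ has at most $D+1$ components. These have at most $D(D+1)$ roots in all. With probability $1-O(D^2\delta)$, $\xi$ is at distance at least $\delta$ from every root. In that case $\|W'\|\le(D/\delta)\|W\|$.

The ratio $\|W'\|/\|W\|$ does not depend on the basis of $\mathcal M$. At the given $\xi$, choose a basis $p_1,\dots,p_n$ with orthonormal images. The components of $\partial_\xi\mathsf Tp_1,\dots,\partial_\xi\mathsf Tp_n$ normal to $\mathsf T\mathcal M$ contribute terms to $W'$ that are orthogonal to each other and to $W$. Thus
$$\operatorname{dist}(\partial_\xi\mathsf Tp,\ \mathsf T\mathcal M)\le(D/\delta)\|\mathsf Tp\|\qquad\text{for all }p.$$
Take a union bound over the harmonics of degree at most $N$, and expand $g$ in them. $\square$

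Let $B$ be the cap of radius $1/(mJ)$ about the center of $U$. Its $h$-neighborhood lies in $I_{j-1}$. Assume that $r\in\mathcal K$ and that the conclusions of Lemmas 3, 5 and 6 hold. Take $Q$ from Lemma 3 for this cap. Take $p$ from Lemma 5, with $|p^{(1)}(\omega_1)|\ge e^{c_0L}$ at some $\omega_1\in U$. Note that $|p^{(1)}|\le e^{2L}$ on $I_0$.

*Construction of $\Psi$.* Choose $\lambda=\lfloor c_1N\rfloor$ with $2\lambda\le N$ and $w(2\lambda)\le c_0L/2$. With $\mathrm{Ch}_\lambda$ the Chebyshev polynomial, put
$$\chi(\omega)=\frac{\mathrm{Ch}_\lambda(1+\omega\cdot\omega_1-\cos Rh)}{\mathrm{Ch}_\lambda(2-\cos Rh)}.$$
Then $|\chi|\le1=\chi(\omega_1)$. Because $\lambda h\asymp L$, a large constant $R$ ensures $|\chi|\le e^{-2L}$ outside $B(\omega_1,Rh)$.

The maximum $S$ of $|\chi p^{(1)}|$ on $I_0$ is at least $e^{c_0L}$, so it is attained in $B(\omega_1,Rh)$. Define
$$\psi=\chi p^{(1)}/S,\qquad \Psi=1_B\,(Q\circ Z)\,\psi.$$

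*Property (a).* Let $v\in G(M',M')$ and let $\bar v$ be its harmonic truncation at degree $\lambda$. By (F2), $|v-\bar v|\le e^{-c_2L}$. Apply Lemma 6 to $g=\chi\bar v/S$, and then Lemma 1(a). We obtain $q\in\mathcal M$ with
$$\|q\|\le e^L,\qquad |q^{(0)}-\psi v|\le e^{-c_3L}\ \text{ on }B,$$
for some $c_3\in(0,1)$.

Regard $q$ as a function of $x$ through $\rho=|x|$ and $\theta_i=\arcsin(x_i/|x|)$. It is holomorphic on the complex ball of radius $L^{\eta/2}/m=o(1)$ about $Z(\omega_1)$. It is bounded there by $e^{2L}$, since $tL^{\eta/2}+k=o(L)$.

The patch $Z(B)$ lies within $C/m$ of the center. Hence the Taylor polynomial $\tilde q$ of degree $\lceil10L/(\eta\ln L)\rceil$ differs from $q$ by at most $e^{-2L}$ on the patch. By Cauchy's estimates it has size $O(L)$.

Put $P_v=Q\tilde q$. On $B$, $P_v\circ Z$ differs from $\Psi v$ by at most $e^{-c_3L+o(L)}$. Outside $B$ it is at most $e^{O(L)-cL\ln L}$. This proves (a) with $c=c_3/2$.

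*Property (b).* By Lemma 1(b), $|\psi|\ge e^{-cL/4}$ on a set of measure at least $c'h^\nu$ within $O(h)$ of $U$. Remove the exceptional set of Lemma 3, whose measure is $o(h^\nu)$. On what remains, $|\Psi|\ge e^{-cL/2}$.

This proves the proposition, w.o.p., for all $\omega_0$ within $O(h)$ of $U$. By rotation invariance, the same holds simultaneously for $O(h^{-\nu})$ rotated copies of $U$ whose $h$-neighborhoods cover $\mathbb S$. The failure probabilities are summable in $L$, so the Borel-Cantelli lemma applies. $\square$

### G. Proofs of Theorems 2 and 3

Fix the levels. For $r,r'\in\mathcal K$, put $v=1_{\Omega_r}-1_{\Omega_{r'}}$ and $m_\alpha=\int x^\alpha v$. The Hermite expansion of the Gaussian kernel gives
$$\int\frac{(H_\sigma*v)^2}{H_\sigma}=\sum_\alpha\frac{m_\alpha^2}{\sigma^{2|\alpha|}\alpha!}.\tag{12}$$

The Kullback-Leibler divergence of the MRI data is at most $C\sigma_n^{-2}$ times (12) with $\sigma=\sigma_{\rm M}$. The ECT data are a randomized function of a Poisson process of intensity $TH_{\sigma_{\rm E}}*u_{\rm E}$. This intensity is at least $cTH_{\sigma_{\rm E}}$, by the symmetry of $\mathcal S$. So the ECT divergence is at most $CT$ times (12) with $\sigma=\sigma_{\rm E}$.

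Let $D=\lceil3\Lambda/\ln\Lambda\rceil$. The terms with $|\alpha|\ge D$ sum to at most $C^D/D!=o(\epsilon^2)$. For the joint experiment,
$$\mathrm{KL}(r,r')\le C\epsilon^{-2}\max_{|\alpha|<D}m_\alpha^2+o(1).\tag{13}$$

*Proof of Theorem 2.* We use the covering bound for mutual information [18]. Partition $\mathcal K$ by rounding the moments of degree below $D$ to multiples of $\epsilon$. There are at most $\exp(CD^d\Lambda)$ cells, and (13) bounds the divergence within each by a constant. The mutual information between $r$ and the data therefore satisfies
$$\mathcal I\le C\Lambda^{d+1}/\ln^d\Lambda.$$

Let $l$ be the largest integer with $w(l)\le\gamma\Lambda/2$. An $L^1$ ball of radius $\epsilon^\gamma$ confines each variable in (1) of degree at most $l$ to an interval of length at most $Cl^C\epsilon^{\gamma/2}$. There are at least $c\Lambda^{s\nu}$ such variables. Every such ball thus has conditional prior probability at most $\exp(-c\Lambda^{1+s\nu})$.

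Fano's inequality bounds the probability of success by $(\mathcal I+\ln2)/(c\Lambda^{1+s\nu})$. This tends to zero when $s\nu\ge d$. The last assertion of the theorem follows from Markov's inequality, with $\gamma/2$ in place of $\gamma$. $\square$

*Proof of Theorem 3.* Let $f(\omega)=\operatorname{Re}(\omega_1+\mathrm i\omega_2)^D$. Cauchy's estimates and $s>1$ give
$$|\partial^\alpha f|\le C^{|\alpha|}(D+|\alpha|)^{|\alpha|}\le e^{C_1D^{1/s}}\alpha!^s .$$
Hence $r_\pm=1\pm\frac12e^{-C_1D^{1/s}}f$ both belong to $\mathcal K$.

Rotate $\Omega_{r_+}$ by an angle $\varphi$ in the first coordinate plane. Each moment of degree below $D$ is a trigonometric polynomial in $\varphi$ of degree below $D$. It also has period $2\pi/D$, so it is constant.

Rotation by $\pi/D$ gives $\Omega_{r_-}$. By (13), $\mathrm{KL}(r_+,r_-)\to0$, while $\|r_+-r_-\|_\infty=e^{-C_1D^{1/s}}$. Le Cam's two-point inequality proves the claim. $\square$
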